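\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\to}}

\title{Quasi-Likelihood Analysis of Fractional Brownian Motion with General Drift: Sharp Conditions and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quasi-Whittle likelihood estimator of the Hurst parameter $H\in(0,1)$ and the volatility $\sigma>0$ of a fractional Brownian motion with unknown drift, observed with step $1/n$ on $[0,1]$. Takabatake proved its asymptotic normality for constant drifts and left the non-constant case open. We show that, for a deterministic integrable drift, the same limit theorem holds if and only if the $k$-th Haar component of the drift has $L^2$-norm $o(2^{-k(H-3/4)})$. If the drift depends on the noise in an arbitrary way, the order $o(2^{-k(H-1/2)})$ suffices, and for $H>1/2$ it cannot be relaxed even for adapted drifts. For drifts of smoothness $s$ below these two thresholds, the minimax rates for $H$ are $n^{-2(1+s-H)}$ and $n^{-(1+s-H)}$ respectively. The estimator attains both without any tuning.
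\end{abstract}

\section{Introduction}
On a complete probability space $(\Omega,\mathcal{F},P)$, let $X=\{X_t\}_{t\in[0,1]}$ be given by
\begin{equation}\label{model}
\mathrm{d}X_t=\mu_t\dd t+\sigma\dd B^H_t,\quad X_0=\xi_0,\quad\theta=(H,\sigma)\in(0,1)\times(0,\infty).
\end{equation}
Here $\{B^H_t\}_{t\in\mathbb{R}}$ is a fractional Brownian motion (fBm), $\xi_0$ is a random variable, and the \emph{drift} $\mu$ is any measurable process with paths in $L^1[0,1]$. Such processes serve, for instance, as models of log-volatility \cite{GJR}. We wish to estimate $\theta$ from $X_0,X_{\delta_n},\dots,X_{n\delta_n}$, where $\delta_n:=1/n$, without modelling $\mu$.

For $\mu=0$, the model is locally asymptotically normal \cite{BF} and the Whittle estimator is asymptotically efficient \cite{FT}. Over one sampling step, a bounded drift has size $\delta_n$ and the noise has size $\delta_n^H$. This suggests using the same estimator and ignoring the drift, which gives the quasi-Whittle likelihood estimator (QWLE). However, the ratio $n^{H-1}$ of the two sizes exceeds the statistical error $n^{-1/2}$ when $H>1/2$, so it is not clear which drifts can be ignored.

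The closest earlier result is due to Takabatake \cite{T}, who proved that the QWLE keeps its drift-free limit distribution for every $H\in(0,1)$ if $\mu$ is constant in time, and left non-constant drifts for future work. Exact maximum likelihood with a constant mean is treated in \cite{TYZ} under long-span asymptotics. For stochastic differential equations with regular coefficients, limit theorems are known for estimators based on quadratic variations, see e.g.\ \cite{GIST,KS}; these estimators do not aim at the efficient variance. For adapted drifts one may also try to remove $\mu$ by Girsanov's theorem \cite{NO}. In particular, Han and Schied \cite{HS} prove absolute continuity with respect to the law of the fBm for bounded drifts if $H<1/2$, and for drifts that are H\"older continuous of order greater than $2H-1$ if $H>1/2$. That approach requires the primitive of $\mu$ to lie in the Cameron--Martin space, and it gives no necessary condition for the limit theorem.

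This paper answers the question left in \cite{T}. Smoothness is measured in the $L^2$-sense.
\begin{enumerate}[$(1)$]
\item For drifts independent of the noise, we give a necessary and sufficient condition for the limit theorem of \cite{T}. The critical smoothness is $H-3/4$, a quarter below the Cameron--Martin smoothness. If $H<1/2$, independence is not needed.
\item For drifts with arbitrary dependence on the noise, including anticipating ones, we give a sufficient condition at smoothness $H-1/2$. For $H>1/2$ it is optimal already among adapted drifts.
\item We find the minimax rates below both thresholds and show that the QWLE attains them. Thus no other estimator has lower thresholds in the minimax sense.
\end{enumerate}
The gap $1/4$ is known from the equivalence of mixed fBms \cite{C,vZ} and from variance estimation in regression with an unknown mean \cite{WBCL}. Sufficient conditions for the robustness of periodogram-based estimators to decaying deterministic trends go back to \cite{HD}.

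Section~\ref{S2} collects notation and known results. Section~\ref{S3} recalls the estimator and states the two theorems. Section~\ref{S4} deduces them from four lemmas, which are proved in Section~\ref{S5}.

\section{Preliminary Results}\label{S2}
\subsection{Fractional Brownian Motion}
The fBm is the continuous centered Gaussian process with $B_0^H=0$ and $E|B^H_t-B^H_u|^2=|t-u|^{2H}$. Its increments of unit length form a stationary sequence with spectral density
\begin{equation}\label{fH}
f_H(\lambda)=\frac{\Gamma(2H+1)\sin(\pi H)}{\pi}(1-\cos\lambda)\sum_{j\in\mathbb{Z}}|\lambda+2\pi j|^{-1-2H}.
\end{equation}
We call a drift \emph{adapted} if $\mu_t$ is measurable with respect to the completion of $\sigma(B^H_u:-\infty<u\le t)$ for every $t$.

\subsection{Notation}
We largely follow \cite{T}. Let $\Theta:=\Theta_H\times(0,\infty)$, where $\Theta_H\subset(0,1)$ is compact with convex hull $[H_-,H_+]$. The true value $\theta_0=(H_0,\sigma_0)$ belongs to a compact subset $K$ of the interior of $\Theta$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n\ge2$, on $\mu$, on $\theta_0\in K$ or on $H\in[H_-,H_+]$. Integrals without limits are over $\lambda\in[-\pi,\pi]$.

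For an even integrable $w$, set $\widehat w(\tau):=\int e^{\ii\tau\lambda}w$ and $T_n(w):=(\widehat w(i-j))_{i,j\le n}$. For $x\in\mathbb{R}^n$, set
\[
F_x(\lambda):=\sum_{j=1}^nx_je^{\ii j\lambda},\qquad|x|_\alpha^2:=\int|F_x|^2|\lambda|^{2\alpha},
\]
so that $\langle x,T_n(w)y\rangle=\int F_x\overline{F_y}w$. Define $\ell(\lambda):=1+\log(\pi/|\lambda|)$ and
\begin{gather*}
b(H):=\exp\Big(\frac1{2\pi}\int\log f_H\Big),\qquad g_H:=\frac{f_H}{b(H)},\qquad h_H:=\frac1{4\pi^2g_H},\\
h_H^{(j)}:=\partial_H^jh_H,\qquad\phi_H:=\partial_H\log g_H,\qquad\mathcal{G}(H):=\frac1{4\pi}\int\phi_H^2 .
\end{gather*}
Factoring out the term $j=0$ in \eqref{fH} shows that $\log g_H-(1-2H)\log|\lambda|$ is bounded, together with its first three derivatives in $H$. Hence, for $j\le3$,
\begin{equation}\label{spec}
g_H\asymp|\lambda|^{1-2H},\qquad|h_H^{(j)}|\lesssim\ell^jh_H,\qquad|\phi_H-2\ell|\lesssim1.
\end{equation}
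Formula \eqref{fH} also gives $|\partial_\lambda g_H|\lesssim g_H/|\lambda|$. From $\int\log g_H=0$ we get $\int\phi_H=\int\partial_H\phi_H=0$, and therefore
\begin{equation}\label{ident}
2\pi\int g_Hh_H=1,\qquad\int g_Hh_H^{(1)}=0,\qquad2\pi\int g_Hh_H^{(2)}=2\mathcal{G}(H).
\end{equation}

\subsection{Regularity of the Drift}\label{S23}
Let $P_k\mu$ be the step function obtained by averaging $\mu$ over the dyadic intervals of length $2^{-k}$. The Haar components of $\mu$ are $D_0\mu:=P_0\mu$ and $D_k\mu:=P_k\mu-P_{k-1}\mu$ for $k\ge1$. Their sum converges to $\mu$ in $L^1$. Set
\[
d_k=d_k(\mu):=\|D_k\mu\|_{L^2},\qquad\|\mu\|_s:=\sup_{k\ge0}2^{ks}d_k,\qquad\omega(t)^2:=\int_0^{1-t}|\mu_{u+t}-\mu_u|^2\dd u .
\]
If $n=2^k\ge2$ and $x_j:=\int_{(j-1)/n}^{j/n}\mu_t\dd t$, then
\begin{equation}\label{dk}
d_k^2=\frac n2\sum_{i=1}^{n/2}(x_{2i}-x_{2i-1})^2\le\omega(2^{-k})^2 .
\end{equation}
Extend $D_k\mu$ by zero to $\mathbb{R}$. Summing its squared jumps when $t\le2^{-k}$, and using the triangle inequality otherwise, we obtain
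\begin{equation}\label{shift}
\|D_k\mu(\cdot+t)-D_k\mu\|_{L^2(\mathbb{R})}^2\le4\min(1,2^kt)\,d_k^2,\qquad t>0.
\end{equation}
By \eqref{dk} and \eqref{shift}, if $0<s<1/2$, then $d_k=o(2^{-ks})$ is equivalent to $\omega(t)=o(t^s)$ as $t\to0$, and likewise with $O$ in place of $o$. This is the classical description of the Besov space $B^s_{2,\infty}$, cf.\ \cite{CKR}. Moreover, if $\mu\in L^p$ with $1\le p\le2$, then
\begin{equation}\label{Lp}
d_k\le2^{k(1/p-1/2)}\|D_k\mu\|_{L^p}=o(2^{k(1/p-1/2)}).
\end{equation}

\subsection{Two Classical Results}
For a finite interval $I\subset\mathbb{Z}$, let $S_Iu$ be the part of the Fourier series of $u$ with frequencies in $I$. The functions $|\lambda|^{1-2H}$, $H\in[H_-,H_+]$, are $A_2$ weights with bounded constants. The theorem of Hunt, Muckenhoupt and Wheeden \cite{HMW} therefore gives
\begin{equation}\label{A2}
\int|S_Iu|^2g_H\lesssim\int|u|^2g_H\qquad\text{uniformly in $I$ and $u$.}
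\end{equation}

We also use the central limit theorem of Fox and Taqqu \cite{FT87}. Let $f\ge0$ and $w$ be even and continuous outside the origin. Suppose that $f=O(|\lambda|^{-a-\epsilon})$ and $w=O(|\lambda|^{-a'-\epsilon})$ for every $\epsilon>0$, where $a,a'<1$ and $a+a'<1/2$. If $Z\sim\mathcal{N}(0,T_n(f))$, then
\begin{equation}\label{FoxT}
n^{-1/2}\big(\langle Z,T_n(w)Z\rangle-E\langle Z,T_n(w)Z\rangle\big)\law\mathcal{N}\Big(0,16\pi^3\int f^2w^2\Big).
\end{equation}

\section{Main Results}\label{S3}
\subsection{Quasi-Whittle Likelihood Estimator (QWLE)}
Write $\Delta X:=(X_{j/n}-X_{(j-1)/n})_{1\le j\le n}$ and
\[
Q^{(j)}(H;x):=\frac1n\langle x,T_n(h_H^{(j)})x\rangle,\qquad Q:=Q^{(0)}.
\]
The QWLE $\widehat\theta_n=(\widehat H_n,\widehat\sigma_n)$ of \cite{T} consists of a measurable minimizer $\widehat H_n$ of $Q(\cdot\,;\Delta X)$ on $\Theta_H$ and of
\[
\widehat\sigma_n:=\delta_n^{-\widehat H_n}b(\widehat H_n)^{-1/2}Q(\widehat H_n;\Delta X)^{1/2}.
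\]

\begin{remark}[Reparameterization]\rm
As in \cite{FT,T}, the proofs use the rescaled data $Y:=n^{H_0}b(H_0)^{-1/2}\Delta X$. We have
\[
Y=Z+m,\qquad Z\sim\mathcal{N}(0,\sigma_0^2T_n(g_{H_0})),\qquad m_j=m_j(\mu):=\frac{n^{H_0}}{\sqrt{b(H_0)}}\int_{(j-1)/n}^{j/n}\mu_t\dd t,
\]
where $Z$ is the vector of rescaled increments of $\sigma_0B^{H_0}$. The estimator $\widehat H_n$ also minimizes $Q(\cdot\,;Y)$. With $\widetilde\sigma_n:=Q(\widehat H_n;Y)^{1/2}$ and $\widetilde\theta_n:=(\widehat H_n,\widetilde\sigma_n)$,
\begin{equation}\label{repar}
\widehat\sigma_n=\widetilde\sigma_n\,n^{\widehat H_n-H_0}\big(b(H_0)/b(\widehat H_n)\big)^{1/2}.
\end{equation}
\end{remark}

\subsection{Asymptotic Normality Property of QWLE}
The following is the assumption of \cite{T} on rate matrices, written in matrix form.
\begin{assumption}\label{rate}
The $2\times2$ matrices $\varphi_n(\theta)$ and $\overline\varphi(\theta)$ are invertible, and
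\[
\sqrt n\,\Lambda_n(\theta)\varphi_n(\theta)\to\overline\varphi(\theta),\qquad\text{where }\ \Lambda_n(\theta):=\begin{pmatrix}1&0\\\sigma\log\delta_n&1\end{pmatrix}.
\]
\end{assumption}
Set $f_\theta:=\sigma^2f_H$, $\mathcal{J}(\theta):=\frac1{4\pi}\int(\partial_\theta\log f_\theta)(\partial_\theta\log f_\theta)^*$ and $\mathcal{I}(\theta):=\overline\varphi(\theta)^*\mathcal{J}(\theta)\overline\varphi(\theta)$. The limit theorem in question is
\begin{equation}\label{AN}
\varphi_n(\theta_0)^{-1}(\widehat\theta_n-\theta_0)\law\mathcal{N}(0,\mathcal{I}(\theta_0)^{-1}).
\end{equation}
Its covariance is the efficiency bound of the model without drift \cite{BF}. We measure the effect of the drift by
\[
\mathcal{E}_n(\mu):=n^{2H_0-1/2}\int\bigg|\sum_{j=1}^ne^{\ii j\lambda}\int_{(j-1)/n}^{j/n}\mu_t\dd t\bigg|^2|\lambda|^{2H_0-1}\ell(\lambda)\dd\lambda .
\]

\begin{theorem}\label{main}
Let Assumption~\ref{rate} hold, let $\theta_0$ be an interior point of $\Theta$, and let $\mu$ be a drift.
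\begin{enumerate}[$(1)$]
\item The QWLE is consistent if $H_0<1/2$, or if $\|\mu\|_s<\infty$ a.s.\ for some $s>H_0-1$.
\item Suppose that $\mu$ is independent of $B^{H_0}$, or that $H_0<1/2$. Then \eqref{AN} holds if and only if $\mathcal{E}_n(\mu)\to0$ in probability. For this, it is sufficient that
\begin{equation}\label{c34}
2^{k(H_0-3/4)}d_k(\mu)\to0\quad\text{as }k\to\infty
\end{equation}
almost surely, and necessary that \eqref{c34} holds in probability. In particular, for a deterministic drift, \eqref{AN} is equivalent to \eqref{c34}.
\item Whatever the dependence between $\mu$ and $B^{H_0}$, \eqref{AN} holds if
\begin{equation}\label{c12}
2^{k(H_0-1/2)}d_k(\mu)\to0\quad\text{a.s.\ as }k\to\infty.
\end{equation}
\item Let $H_0>1/2$, and let $a_k\ge0$ satisfy $\limsup_k2^{k(H_0-1/2)}a_k>0$. Then \eqref{AN} fails for some bounded adapted drift with $d_k(\mu)\le a_k$ for all $k$. It also fails for some adapted drift whose paths lie in a bounded subset of the H\"older space $C^{H_0-1/2}[0,1]$.
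\end{enumerate}
\end{theorem}

The theorem of \cite{T} is contained in (1) and (3), because a continuous drift has $\|\mu\|_0<\infty$ and a constant drift has $d_k=0$ for $k\ge1$.

\begin{remark}[Admissible Drifts]\rm
By Section~\ref{S23}, \eqref{AN} holds in each of the following cases. No moment condition is needed.
\begin{enumerate}[(a)]
\item $H_0\le1/4$ and $\mu$ is any drift.
\item $H_0\le1/2$ and $\mu\in L^2$ a.s.
\item $H_0\le3/4$, $\mu\in L^2$ a.s.\ and $\mu$ is independent of $B^{H_0}$.
\item $\mu$ is H\"older continuous of order greater than $H_0-1/2$. For an independent drift, any order greater than $H_0-3/4$ suffices.
\item $H_0$ is arbitrary and $\mu$ is a c\`adl\`ag semimartingale in some filtration. Indeed, its paths have finite $p$-variation for all $p>2$ \cite{L}, so that $\omega(t)=O(t^{1/p})$.
\end{enumerate}
\end{remark}

\begin{remark}[Continuity Is Not Enough]\rm
Let $s:=H_0-3/4>0$. The Weierstrass function $\mu_t=\sum_{l\ge1}2^{-ls}\sin(2^l\pi t)$ belongs to $C^s[0,1]$. The function $\mathrm{sign}\sin(2^k\pi t)$ is a unit vector in the range of $D_k$, and its inner product with $\mu$ is $(2/\pi)2^{-ks}$. Hence \eqref{c34}, and with it \eqref{AN}, fails for this drift.
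\end{remark}

\subsection{Minimax Optimality of QWLE}
Fix $s\in(-1/2,1/2)$ and $R>0$. We consider four classes $\mathcal{M}$ of drifts satisfying $E\|\mu\|_s^2\le R^2$: the deterministic ones, those independent of $B^H$, the adapted ones, and all of them. Put $\kappa:=2$ for the first two classes and $\kappa:=1$ for the last two, and set
\[
r_n(H):=n^{-\min\{1/2,\ \kappa(1+s-H)\}}.
\]
We write $P_{\theta,\mu}$ for the law of the data, taking $\xi_0=0$.

\begin{theorem}\label{minimax}
Let $K$ be a compact subset of the interior of $\Theta$, with non-empty interior, on which $H<1+s$. The following holds for each of the four classes $\mathcal{M}$.
\begin{enumerate}[$(1)$]
\item The QWLE satisfies
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\theta\in K,\,\mu\in\mathcal{M}}P_{\theta,\mu}\Big(|\widehat H_n-H|+\frac{|\widehat\sigma_n-\sigma|}{\log n}>Ar_n(H)\Big)=0.
\]
\item There is $c>0$ such that every sequence of estimators $\check H_n$ satisfies
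\[
\liminf_{n\to\infty}\sup_{\theta\in K,\,\mu\in\mathcal{M}}P_{\theta,\mu}\big(|\check H_n-H|\ge c\,r_n(H)\big)\ge\frac13 .
\]
The same holds for estimators of $\sigma$, with $r_n(H)\log n$ in place of $r_n(H)$.
\end{enumerate}
\end{theorem}

The set $K$ may be an arbitrarily small ball, so the lower bound is local in $\theta$. In this bound the least favorable drifts depend on $n$, whereas the drifts in Theorem~\ref{main} are fixed.

\section{Proofs of Theorems~\ref{main} and \ref{minimax}}\label{S4}
\subsection{Preliminary Lemmas}
Put $\eta:=\frac1{10}\min(H_-,1-H_+)$, $\alpha_\pm:=H_0-\frac12\pm\eta$ and
\[
q_n:=Q(H_0;m),\qquad\Gamma_{n,j}:=\frac1n\langle m,T_n(h_{H_0}^{(j)})Z\rangle,\qquad W_n:=\frac1n|Z|^2_{H_0-1/2-2\eta}.
\]
The proofs rest on the decomposition
\begin{equation}\label{dec}
Q^{(j)}(H_0;Y)=Q^{(j)}(H_0;Z)+2\Gamma_{n,j}+Q^{(j)}(H_0;m).
\end{equation}
The last term produces the threshold $H_0-3/4$, and the cross term produces $H_0-1/2$. In the next four lemmas, $\theta_0\in K$ and $\mu$ may depend on $n$.

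\begin{lemma}\label{Lnoise}
We have $E[W_n]\lesssim1$. If $w$ is even and $|w|\le\ell^2h_{H_0}$, then for all $x\in\mathbb{R}^n$,
\begin{gather}
\var\langle x,T_n(w)Z\rangle\lesssim\int|F_x|^2w^2g_{H_0},\label{lin}\\
\Big|E\langle Z,T_n(w)Z\rangle-2\pi n\sigma_0^2\int wg_{H_0}\Big|\lesssim(\log n)^4,\qquad\var\langle Z,T_n(w)Z\rangle\lesssim n.\label{quad}
\end{gather}
\end{lemma}

\begin{lemma}\label{Lself}
For $x\in\mathbb{R}^n$, $H,H'\in[H_-,H_+]$ and $j\le3$,
\[
|Q^{(j)}(H;x)|\lesssim\frac1n\int|F_x|^2\ell^jh_H\lesssim(\log n)^jQ(H;x),\qquad Q(H;x)\le n^{C|H-H'|}Q(H';x),
\]
where $C$ depends only on $H_-$ and $H_+$.
\end{lemma}

\begin{lemma}\label{Lexp}
If $q_n=O_P(n^{-a})$ for some $a>0$, then $\widehat\theta_n-\theta_0\to0$ in probability and
\begin{align*}
Q^{(1)}(H_0;Y)&=-\big(2\sigma_0^2\mathcal{G}(H_0)+o_P(1)\big)(\widehat H_n-H_0),\\
Q(H_0;Y)&=\widetilde\sigma_n^2+O_P(1)(\widehat H_n-H_0)^2 .
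\end{align*}
\end{lemma}

\begin{lemma}\label{Lhaar}
Let $|\alpha|\le1/2-\eta$, $-1/2<s<\alpha$ and $\rho:=\min(\alpha-s,s+1/2)$. For every $\mu\in L^1$,
\[
|m(\mu)|_\alpha\lesssim n^{H_0-1/2-s}\sum_{k\ge0}2^{ks}d_k(\mu)\,2^{-\rho|k-\log_2n|}.
\]
The sum is at most $2(1-2^{-\rho})^{-1}\|\mu\|_s$. For a fixed $\mu$ with $2^{ks}d_k\to0$, it tends to zero as $n\to\infty$.
\end{lemma}

The lemmas are proved in Section~\ref{S5}. We now apply them to the three terms of \eqref{dec}, for $j=0,1$.

Let $G_{n,1}:=\sqrt nQ^{(1)}(H_0;Z)$ and $G_{n,0}:=\sqrt n(Q(H_0;Z)-\sigma_0^2)$. By \eqref{ident} and \eqref{quad}, these variables are bounded in $L^2$ and their means tend to zero. For fixed $\theta_0$, applying \eqref{FoxT} to linear combinations of $h_{H_0}$ and $h_{H_0}^{(1)}$, with $a=-a'=2H_0-1$, gives
\begin{equation}\label{G}
(G_{n,1},G_{n,0})\law\mathcal{N}\big(0,\diag(4\sigma_0^4\mathcal{G}(H_0),2\sigma_0^4)\big).
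\end{equation}
Next, \eqref{spec}, the bound $\ell\lesssim|\lambda|^{-\eta}$ and the Cauchy--Schwarz inequality give the pathwise estimates
\begin{gather}
\sqrt n\,|Q^{(j)}(H_0;m)|\lesssim n^{-1/2}\int|F_m|^2\ell h_{H_0}\asymp\mathcal{E}_n(\mu)\lesssim n^{-1/2}|m|_{\alpha_-}^2,\label{mm}\\
\sqrt n\,|\Gamma_{n,j}|\lesssim|m|_{\alpha_+}W_n^{1/2}.\label{cross1}
\end{gather}
If $\mu$ is independent of $B^{H_0}$, then \eqref{lin} and Lemma~\ref{Lself} give $E[\Gamma_{n,j}^2\mid m]\lesssim n^{-1}q_n(\log n)^2$. Since $n^{-1/2}q_n^{1/2}\log n\le n^{-1/4}q_n+n^{-3/4}(\log n)^2$, it follows that
\begin{equation}\label{cross2}
\Gamma_{n,j}=o_P(1)\,(q_n+n^{-1/2}).
\end{equation}
Finally, by \eqref{lin}, the coordinates of $T_n(h_{H_0}^{(j)})Z$ are centered Gaussian with bounded variances, so their maximum modulus is $O_P(\sqrt{\log n})$. As $\sum_i|m_i|\lesssim n^{H_0}\|\mu\|_{L^1}$, any fixed drift satisfies $\Gamma_{n,j}=O_P(n^{H_0-1}\sqrt{\log n})$. For fixed $H_0<1/2$, \eqref{cross2} therefore holds without independence.

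\subsection{Proof of Theorem~\ref{main}~(1)--(3)}
We first show that \eqref{AN} is equivalent to
\begin{equation}\label{AN2}
\sqrt n(\widetilde\theta_n-\theta_0)\law\mathcal{N}\big(0,\diag(\mathcal{G}(H_0)^{-1},\sigma_0^2/2)\big).
\end{equation}
By Assumption~\ref{rate}, \eqref{AN} says that $\sqrt n\Lambda_n(\theta_0)(\widehat\theta_n-\theta_0)\law\mathcal{N}(0,\mathcal{J}(\theta_0)^{-1})$. By \eqref{repar}, each of \eqref{AN} and \eqref{AN2} implies $\widehat H_n-H_0=O_P(n^{-1/2})$ and $\widehat\sigma_n-\sigma_0=O_P(n^{-1/2}\log n)$. Expanding \eqref{repar} then yields
\[
\widetilde\theta_n-\theta_0=L\Lambda_n(\theta_0)(\widehat\theta_n-\theta_0)+o_P(n^{-1/2}),\qquad L:=\begin{pmatrix}1&0\\\frac{\sigma_0b'(H_0)}{2b(H_0)}&1\end{pmatrix}.
\]
At $\theta_0$ we have $\partial_\theta\log f_\theta=L^*(\phi_{H_0},2/\sigma_0)^*$. Hence $\mathcal{J}(\theta_0)=L^*\diag(\mathcal{G}(H_0),2\sigma_0^{-2})L$, and the equivalence follows.

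By \eqref{dec}, \eqref{G}, \eqref{mm} and Lemma~\ref{Lexp}, the convergence \eqref{AN2} holds as soon as
\begin{equation}\label{suff}
\mathcal{E}_n(\mu)=o_P(1)\quad\text{and}\quad\sqrt n\,\Gamma_{n,j}=o_P(1),\quad j=0,1.
\end{equation}

\medskip\noindent\emph{Proof of (1).}
Since $|F_m|\lesssim n^{H_0}\|\mu\|_{L^1}$, we have
\begin{equation}\label{L1}
\mathcal{E}_n(\mu)\lesssim n^{2H_0-1/2}\|\mu\|_{L^1}^2 .
\end{equation}
By \eqref{mm}, $q_n=O_P(n^{2H_0-1})$, so Lemma~\ref{Lexp} settles the case $H_0<1/2$. If $H_0\ge1/2$, we may decrease $s$ so that $H_0-1<s<\alpha_-$. Then \eqref{mm} and Lemma~\ref{Lhaar} give $q_n=O_P(n^{-2(1+s-H_0)})$, and Lemma~\ref{Lexp} applies again.

\medskip\noindent\emph{Proof of (2): the exact criterion.}
Under either hypothesis, \eqref{cross2} holds. If $\mathcal{E}_n(\mu)=o_P(1)$, then \eqref{suff} follows from \eqref{mm} and \eqref{cross2}.

For the converse we use the following fact.
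\begin{quote}
$(*)$ If real random variables $A_n$ and $A_n+A_n'$ converge in law to the same limit, and the negative part of $A_n'$ is $o_P(1)$, then $A_n'=o_P(1)$.
\end{quote}
To see this, we may assume $A_n'\ge0$. The nonnegative variable $\arctan(A_n+A_n')-\arctan A_n$ has mean tending to zero. It is bounded away from zero on $\{|A_n|\le M,\ A_n'\ge\epsilon\}$ for all $M,\epsilon>0$. As $A_n$ is tight, $(*)$ follows.

Assume \eqref{AN2}. We have no bound on $q_n$ yet, so we use Lemma~\ref{Lself} instead of Lemma~\ref{Lexp}. For $H$ between $H_0$ and $\widehat H_n$, it gives
\[
|Q^{(2)}(H;Y)|\lesssim(\log n)^2n^{C|\widehat H_n-H_0|}\widetilde\sigma_n^2=O_P((\log n)^2).
\]
With probability tending to one, $\widehat H_n$ is interior to $\Theta_H$, so that $Q^{(1)}(\widehat H_n;Y)=0$. Taylor's formula at $\widehat H_n$ thus shows that $Q(H_0;Y)=\widetilde\sigma_n^2+o_P(n^{-1/2})$. By \eqref{dec} and \eqref{cross2},
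\[
\sqrt n(\widetilde\sigma_n^2-\sigma_0^2)=G_{n,0}+(1+o_P(1))\sqrt n\,q_n+o_P(1).
\]
The left side and $G_{n,0}$ both converge to $\mathcal{N}(0,2\sigma_0^4)$. By $(*)$, $\sqrt n\,q_n=o_P(1)$.

Now Lemma~\ref{Lexp} applies. With \eqref{AN2}, it shows that $-\sqrt nQ^{(1)}(H_0;Y)$ has the same limit law as $-G_{n,1}$. On the other hand, $-h_{H_0}^{(1)}=\phi_{H_0}h_{H_0}=(2\ell+O(1))h_{H_0}$, so \eqref{dec} and \eqref{cross2} give
\[
-\sqrt nQ^{(1)}(H_0;Y)=-G_{n,1}+2n^{-1/2}\int|F_m|^2\ell h_{H_0}+o_P(1).
\]
A second application of $(*)$, together with \eqref{mm}, yields $\mathcal{E}_n(\mu)=o_P(1)$.

\medskip\noindent\emph{Proof of (2): the Haar condition.}
This part is pathwise. Since $|\lambda|^{2H_0-1}\ell(\lambda)\gtrsim|1-e^{\ii\lambda}|^2$, Parseval's identity and \eqref{dk} give
\[
\mathcal{E}_{2^k}(\mu)\gtrsim2^{k(2H_0-3/2)}d_k^2 .
\]
This proves the necessity of \eqref{c34} in probability.

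Conversely, let a path satisfy \eqref{c34}. If $H_0>1/4$, Lemma~\ref{Lhaar} with $s=H_0-3/4$ gives $|m|_{\alpha_-}=o(n^{1/4})$, and $\mathcal{E}_n(\mu)\to0$ by \eqref{mm}. If $H_0\le1/4$, the same lemma with $s=\alpha_--\eta$ gives $\mathcal{E}_n(P_k\mu)=O(n^{4\eta-1/2})=o(1)$ for each $k$. As $\mathcal{E}_n^{1/2}$ is a seminorm, \eqref{L1} then implies $\limsup_n\mathcal{E}_n(\mu)\lesssim\|\mu-P_k\mu\|_{L^1}^2$. The right side tends to zero as $k\to\infty$.

\medskip\noindent\emph{Proof of (3).}
Condition \eqref{c12} implies \eqref{c34}, so $\mathcal{E}_n(\mu)\to0$ a.s.\ by the pathwise argument just given. Lemma~\ref{Lhaar} with $s=H_0-1/2$ gives $|m|_{\alpha_+}\to0$ a.s. Since $W_n=O_P(1)$, \eqref{cross1} yields \eqref{suff}.\qed

\subsection{Proof of Theorem~\ref{main}~(4)}
We construct a drift that reacts to past increments of the noise at a sparse sequence of scales. There is an integer $\tau\ge1$ with
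\begin{equation}\label{lag}
\widehat{\phi}_{H_0}(\tau)\ne\widehat{\phi}_{H_0}(\tau+1).
\end{equation}
Otherwise the Riemann--Lebesgue lemma would force the even function $\phi_{H_0}$ to be constant, contrary to \eqref{spec}.

Put $s:=H_0-1/2\in(0,1/2)$. Choose $c\in(0,1]$ and an infinite set $\mathcal{K}\subset\mathbb{N}$, with gaps tending to infinity, such that $c2^{-ks}\le a_k$ for $k\in\mathcal{K}$. Let $\psi$ be either $1_{[0,1)}-1_{[1,2)}$ or $t\mapsto\frac\pi2\sin(\pi t)1_{[0,2]}(t)$. In both cases $\int_0^1\psi=-\int_1^2\psi=1$. Define $\mu:=\sum_{k\in\mathcal{K}}\mu^{[k]}$, where
\[
\mu^{[k]}_t:=c2^{-ks}\sum_{\tau\le i<2^{k-1}}\zeta_{k,i}\,\psi(2^kt-2i),\qquad\zeta_{k,i}:=\mathrm{sign}\big(B^{H_0}_{(2i+1-\tau)2^{-k}}-B^{H_0}_{(2i-\tau)2^{-k}}\big).
\]
This drift is bounded and adapted. For the first $\psi$, $\mu^{[k]}$ lies in the range of $D_k$, so $d_k(\mu)\le a_k$ for all $k$. For the second, $|\mu^{[k]}_t-\mu^{[k]}_u|\lesssim2^{-ks}\min(1,2^k|t-u|)$, and summing over $k$ bounds $\mu$ in $C^s[0,1]$.

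In both cases $d_l(\mu^{[k]})=0$ for $l<k$, and $2^{ls}d_l(\mu^{[k]})\lesssim2^{-(l-k)/2}$ for $l\ge k$. For the second $\psi$, this bound follows from \eqref{dk}. Hence $\|\mu\|_s\lesssim1$, so \eqref{c34} holds and $\mathcal{E}_n(\mu)\to0$.

From now on let $n=2^k$ with $k\in\mathcal{K}$. Lemma~\ref{Lhaar} gives $|m(\mu^{[k']})|_{\alpha_+}\lesssim2^{-\eta|k'-k|}$. Because the gaps of $\mathcal{K}$ grow, $|m(\mu-\mu^{[k]})|_{\alpha_+}\to0$. By \eqref{cross1}, only $\mu^{[k]}$ contributes to $\sqrt n\Gamma_{n,1}$ in the limit. Writing $U:=T_n(h_{H_0}^{(1)})Z$, we obtain from \eqref{dec} and \eqref{mm} that
\begin{gather}
\sqrt nQ^{(1)}(H_0;Y)=G_{n,1}+2V_n+o_P(1),\label{Vn}\\
V_n:=\frac{c}{n\sqrt{b(H_0)}}\sum_{\tau\le i<n/2}\mathrm{sign}(Z_{2i+1-\tau})\,(U_{2i+1}-U_{2i+2}).\nonumber
\end{gather}
The $U_j$ have bounded variances, so $V_n$ is bounded in $L^2$.

We compute the limit of its mean. By Gaussian regression, $E[\mathrm{sign}(Z_l)U_j]$ is a fixed positive multiple of
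\[
\cov(Z_l,U_j)=2\pi\sigma_0^2\int\big(S_{[1-j,\,n-j]}h_{H_0}^{(1)}\big)\,e^{\ii(j-l)\lambda}g_{H_0}.
\]
The function $h_{H_0}^{(1)}$ belongs to $L^2(g_{H_0}\mathrm{d}\lambda)$. By \eqref{A2} and the density of trigonometric polynomials, its Fourier series converges in that space. Hence the covariances are bounded and, as $\min(j,n-j)\to\infty$,
\[
\cov(Z_l,U_j)=-\frac{\sigma_0^2}{2\pi}\widehat{\phi}_{H_0}(j-l)+o(1).
\]
By \eqref{lag}, $E[V_n]$ converges to a nonzero limit.

If \eqref{AN} held, then by Lemma~\ref{Lexp} and \eqref{Vn}, $G_{n,1}+2V_n$ would converge to a centered normal law. Being bounded in $L^2$, it would have mean tending to zero. Since $E[G_{n,1}]\to0$, this is a contradiction.\qed

\subsection{Proof of Theorem~\ref{minimax}}
Write $\gamma:=1+s-H_0$. This number is bounded away from zero on $K$.

\medskip\noindent\emph{Proof of (1).}
It suffices to prove the corresponding $O_P$ bounds along arbitrary sequences of parameters $\theta_0\in K$ and drifts $\mu\in\mathcal{M}$. Along such a sequence, $\|\mu\|_s=O_P(1)$. Apply Lemma~\ref{Lhaar} with $\alpha=\alpha_\pm$ and with $\min(s,\alpha_\pm-\eta)$ in place of $s$. In both cases $\rho\ge\min(\eta,s+1/2)$. By \eqref{mm} and \eqref{cross1}, for $j=0,1$,
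\[
Q^{(j)}(H_0;m)=O_P(n^{-\min(2\gamma,\,1-4\eta)}),\qquad\Gamma_{n,j}=O_P(n^{-\min(\gamma,\,1/2)}).
\]
When $\kappa=2$, we use \eqref{cross2} instead of the second bound. Since $1-4\eta>1/2$, both terms are $O_P(r_n(H_0))$ for all four classes. As $G_{n,j}=O_P(1)$, \eqref{dec} and Lemma~\ref{Lexp} give $\widetilde\theta_n-\theta_0=O_P(r_n(H_0))$. The assertion follows from \eqref{repar}.

\medskip\noindent\emph{Proof of (2).}
Fix $\theta_0$ in the interior of $K$. Constants may now depend on $\theta_0$ and $s$. For a small $c_0\in(0,1]$, put $\epsilon:=c_0r_n(H_0)$ and $H_1:=H_0+\epsilon$. We will choose $\theta_1=(H_1,\sigma_1)$ with
\begin{equation}\label{sep}
\sigma_1-\sigma_0\sim\sigma_0\,\epsilon\log n .
\end{equation}
Since $\epsilon\log n\to0$, we have $\theta_1\in K$ for large $n$, and $r_n(H_1)\sim r_n(H_0)$.

Let $p$ be the supremum in the statement. Let $\mathcal{A}$ be the event $\{|\check H_n-H_0|<cr_n(H_0)\}$, or its analogue for $\sigma$. If $c$ is small relative to $c_0$, the corresponding event for $\theta_1$ is disjoint from $\mathcal{A}$ for large $n$. Thus
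\begin{equation}\label{test}
P_{\theta_1,0}(\mathcal{A})\le p,\qquad P_{\theta_0,\mu}(\mathcal{A})\ge1-p\quad\text{for all }\mu\in\mathcal{M}.
\end{equation}

Suppose first that $\kappa\gamma\ge1/2$, and take $\sigma_1:=\sigma_0(1+\epsilon\log n)$. By the local asymptotic normality proved in \cite{BF}, $\log(\mathrm{d}P_{\theta_1,0}/\mathrm{d}P_{\theta_0,0})$ converges under $P_{\theta_0,0}$ to $\mathcal{N}(-c_0^2J/2,c_0^2J)$, where $J:=\mathcal{J}_{11}(\theta_0)$. For small $c_0$, the total variation distance between the two laws is therefore eventually at most $1/3$. Then \eqref{test} gives $p\ge1/3$.

In the rest of the proof $\kappa\gamma<1/2$, so that $\epsilon^{2/\kappa}=c_0^{2/\kappa}n^{-2\gamma}$. We construct a random drift under which the data have exactly the law $P_{\theta_1,0}$.

\medskip\noindent\emph{Step 1: changing the spectral density.}
Extend $Z$ to $(Z_j)_{j\in\mathbb{Z}}$ using the increments of the two-sided fBm. By \eqref{spec}, $v:=\log(g_{H_1}/g_{H_0})$ satisfies $-C_0\epsilon\le v\le C_0\epsilon\ell$ for some constant $C_0$. We construct a centered stationary Gaussian sequence $(m_j)$ with two properties. First, $(Z_j+m_j)$ is stationary Gaussian with spectral density $\sigma_0^2e^{c_1\epsilon}g_{H_1}$, where $c_1\in\{0,C_0\}$. Second, the spectral density $u$ of $(m_j)$ satisfies
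\begin{equation}\label{u}
u\le|\lambda|^{1-2H_1}w,\qquad\text{where }\ \|w\|_{L^q}\le C_q\,\epsilon^{2/\kappa}\ \text{ for every }q\in[1,\infty).
\end{equation}

For $\kappa=2$ we use a random mean that imitates extra variance, an idea familiar from \cite{WBCL}. Let $c_1:=C_0$, and let $(m_j)$ be independent of $B^{H_0}$ with spectral density
\[
u:=\sigma_0^2\big(e^{C_0\epsilon}g_{H_1}-g_{H_0}\big)=\sigma_0^2e^{C_0\epsilon}g_{H_1}\big(1-e^{-v-C_0\epsilon}\big).
\]
Then $0\le u\lesssim\epsilon\ell g_{H_1}$, which gives \eqref{u}.

For $\kappa=1$ we keep the innovations of $Z$ and change its predictor. Let $c_1:=0$, let $\Pi$ be the projection onto strictly negative frequencies, and put $\Psi_H:=\exp(\Pi\log g_H)$. Recall that $\int\log g_H=0$. The Wold--Kolmogorov factorization \cite[Chapter~XII]{D} then states that
\[
|\Psi_H|^2=g_H,\qquad\Psi_H(\lambda)=1+\sum_{l\ge1}\beta_l(H)e^{-\ii l\lambda},\qquad Z_j=\varepsilon_j+\sum_{l\ge1}\beta_l(H_0)\varepsilon_{j-l}.
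\]
Here the $\beta_l(H)$ are real and square summable, the $\varepsilon_j$ are i.i.d.\ $\mathcal{N}(0,2\pi\sigma_0^2)$, and $\varepsilon_j$ is a function of $(Z_i)_{i\le j}$. Define
\[
m_j:=\sum_{l\ge1}\big(\beta_l(H_1)-\beta_l(H_0)\big)\varepsilon_{j-l}.
\]
Then $Z+m$ has spectral density $\sigma_0^2g_{H_1}$, and $m_j$ depends only on the fBm up to time $(j-1)/n$. Since $\Psi_{H_1}=\Psi_{H_0}e^{\Pi v}$ and $|e^z-1|\le|z|\max(1,|e^z|)$ for $z\in\mathbb{C}$,
\[
u=\sigma_0^2|\Psi_{H_1}-\Psi_{H_0}|^2\le\sigma_0^2\max(g_{H_0},g_{H_1})|\Pi v|^2\lesssim|\lambda|^{1-2H_1}|\Pi v|^2 .
\]
By the theorem of M.~Riesz, $\Pi$ is bounded on $L^{2q}$ for $1\le q<\infty$. As $|v|\le C_0\epsilon\ell$, \eqref{u} follows.

In both cases, set $\mu_t:=n^{1-H_0}b(H_0)^{1/2}m_j$ for $(j-1)/n\le t<j/n$. This drift is independent of $B^{H_0}$ if $\kappa=2$, and adapted if $\kappa=1$. Comparing spectral densities, we find
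\begin{equation}\label{same}
P_{\theta_0,\mu}=P_{\theta_1,0}\qquad\text{with }\ \sigma_1:=\sigma_0e^{c_1\epsilon/2}n^{\epsilon}\big(b(H_0)/b(H_1)\big)^{1/2}.
\end{equation}
This $\sigma_1$ satisfies \eqref{sep}.

\medskip\noindent\emph{Step 2: regularity of the drift.}
Fix $\overline H$ with $H_0<\overline H<\min(1,1+s)$. For $N\ge1$ we have $|\sum_{j=1}^Ne^{\ii j\lambda}|^2\le N^{2\overline H}(\pi/|\lambda|)^{2-2\overline H}$. For large $n$, \eqref{u} and H\"older's inequality therefore give
\[
E(m_1+\dots+m_N)^2\lesssim N^{2\overline H}\int|\lambda|^{2(\overline H-H_1)-1}w\lesssim\epsilon^{2/\kappa}N^{2\overline H}.
\]
Let $2^k\le n$. A dyadic interval $I$ of length $2^{-k}$ consists of at most $n2^{-k}$ consecutive sampling intervals and parts of at most two more. Hence $E(\int_I\mu_t\dd t)^2\lesssim\epsilon^{2/\kappa}n^{-2H_0}(n2^{-k})^{2\overline H}$. Since $d_k^2\le\|P_k\mu\|_{L^2}^2=2^k\sum_I(\int_I\mu_t\dd t)^2$, we get
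\[
4^{ks}E[d_k^2]\lesssim\epsilon^{2/\kappa}n^{2\gamma}(2^k/n)^{2(1+s-\overline H)}.
\]
Let $2^k>n$. By \eqref{dk}, $d_k^2$ is at most $2^{-k}$ times the sum of the squared jumps of $\mu$. Hence $E[d_k^2]\lesssim2^{-k}n^{3-2H_0}\epsilon^{2/\kappa}$, that is,
\[
4^{ks}E[d_k^2]\lesssim\epsilon^{2/\kappa}n^{2\gamma}(n/2^k)^{1-2s}.
\]
Summing over $k$ gives $E\|\mu\|_s^2\lesssim c_0^{2/\kappa}$. We choose $c_0$ so that $E\|\mu\|_s^2\le R^2/2$.

\medskip\noindent\emph{Step 3: conclusion.}
If $\kappa=1$, then $\mu\in\mathcal{M}$, and \eqref{test} and \eqref{same} give $p\ge1/2$. If $\kappa=2$, we condition on $\mu$. With probability at least $1/2$ its path satisfies $\|\mu\|_s\le R$, and so is a deterministic element of $\mathcal{M}$. By independence, $p\ge P_{\theta_1,0}(\mathcal{A})\ge(1-p)/2$. Hence $p\ge1/3$.\qed

\section{Proofs of Lemmas~\ref{Lnoise}--\ref{Lhaar}}\label{S5}
\subsection{Proof of Lemma~\ref{Lnoise}}
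Write $g:=g_{H_0}$, extended periodically. The vector $y:=T_n(w)x$ satisfies $F_y=2\pi S_{[1,n]}(wF_x)$, and $\var\langle y,Z\rangle=\sigma_0^2\int|F_y|^2g$. Thus \eqref{lin} follows from \eqref{A2}.

Next, $E|F_Z|^2=2\pi n\sigma_0^2\,\Phi_n*g$, where the Fej\'er kernel $\Phi_n$ has integral one and satisfies $0\le\Phi_n(u)\lesssim\min(n,n^{-1}u^{-2})$ on $[-\pi,\pi]$. We prove the following bounds, which are of the type used in \cite{R}:
\begin{equation}\label{fejer}
\begin{aligned}
\Phi_n*g(\lambda)&\lesssim n^{2H_0-1}&&\text{for }|\lambda|\le1/n,\\
|\Phi_n*g(\lambda)-g(\lambda)|&\lesssim g(\lambda)\frac{\log(en|\lambda|)}{n|\lambda|}&&\text{for }1/n<|\lambda|\le\pi.
\end{aligned}
\end{equation}
Put $t_0:=\max(|\lambda|,1/n)/2$. For $t_0\le t\le\pi$, \eqref{spec} gives $\int_{|u|\le t}g(\lambda-u)\dd u\lesssim t^{2-2H_0}$. Splitting the range of integration dyadically, we obtain
\begin{equation}\label{tail}
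\int_{t_0<|u|\le\pi}\Phi_n(u)g(\lambda-u)\dd u\lesssim n^{-1}t_0^{-2H_0}.
\end{equation}
If $|\lambda|\le1/n$, the range $|u|\le t_0$ contributes $\lesssim nt_0^{2-2H_0}$, which proves the first bound. Let $|\lambda|>1/n$. Both \eqref{tail} and $g(\lambda)\int_{|u|>t_0}\Phi_n(u)\dd u$ are then $\lesssim g(\lambda)/(n|\lambda|)$. For $|u|\le t_0$, we have $|g(\lambda-u)-g(\lambda)|\lesssim g(\lambda)|u|/|\lambda|$, and $\int_{|u|\le t_0}|u|\Phi_n(u)\dd u\lesssim n^{-1}\log(en|\lambda|)$. This proves the second bound.

From \eqref{fejer} we get $E[W_n]\lesssim n^{4\eta-1}+\int|\lambda|^{-4\eta}\lesssim1$. It also gives
\[
n\int|\Phi_n*g-g|\,\ell^2h_{H_0}\lesssim(\log n)^2+\int_{1/n}^\pi\ell(\lambda)^2\frac{\log(en\lambda)}{\lambda}\dd\lambda\lesssim(\log n)^4,
\]
which is the first part of \eqref{quad}. Finally, let $Z'$ be an independent copy of $Z$. By Wick's formula and \eqref{lin},
\[
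\var\langle Z,T_n(w)Z\rangle=2E\langle Z',T_n(w)Z\rangle^2\lesssim E\int|F_{Z'}|^2\ell^4h_{H_0}\lesssim nE[W_n]\lesssim n.
\]
This is the second part of \eqref{quad}.\qed

\subsection{Proof of Lemma~\ref{Lself}}
The first inequality follows from \eqref{spec}. Let $\|x\|$ be the Euclidean norm. We have $|F_x|^2\le n\|x\|^2$ and $\int|F_x|^2=2\pi\|x\|^2$, so $\int_{|\lambda|\ge1/n}|F_x|^2\ge(2\pi-2)\|x\|^2$. As $h_H\gtrsim|\lambda|$, it follows that $\int|F_x|^2h_H\gtrsim\|x\|^2/n$.

Put $t:=n^{-2/H_-}$. Since $\ell^jh_H\lesssim|\lambda|^{H_--1}$,
\[
\int_{|\lambda|\le t}|F_x|^2\ell^jh_H\lesssim n\|x\|^2t^{H_-}=\frac{\|x\|^2}{n}\lesssim\int|F_x|^2h_H .
\]
On $|\lambda|>t$ we have $\ell\lesssim\log n$. This proves the second inequality. For $x\ne0$, the case $j=1$ gives $|\partial_H\log Q(H;x)|\le C\log n$, and integrating in $H$ yields the last assertion.\qed

\subsection{Proof of Lemma~\ref{Lexp}}
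We follow the usual scheme for Whittle estimators, cf.\ \cite{FT86}. By the Cauchy--Schwarz inequality and Lemma~\ref{Lself}, for $j\le2$,
\[
|Q^{(j)}(H_0;Y)-Q^{(j)}(H_0;Z)|\lesssim(\log n)^j\big(q_n+\sqrt{q_nQ(H_0;Z)}\big).
\]
With \eqref{ident} and \eqref{quad}, this shows that for some $a'>0$,
\begin{equation}\label{three}
\big(Q,Q^{(1)},Q^{(2)}\big)(H_0;Y)=\big(\sigma_0^2,\,0,\,2\sigma_0^2\mathcal{G}(H_0)\big)+O_P(n^{-a'}).
\end{equation}

We first prove that $\widehat H_n-H_0=o_P(1)$. For $0<t<\pi$, the function
\[
\chi_t(H,H'):=\frac1{2\pi}\int_{|\lambda|\ge t}\frac{g_{H'}}{g_H}
\]
is continuous, and it increases as $t\downarrow0$. Since $\int\log(g_{H'}/g_H)=0$, Jensen's inequality shows that its limit lies in $(1,\infty]$ when $H\ne H'$. Given $\delta>0$, compactness therefore provides $t,c>0$ such that $\chi_t(H,H')\ge1+c$ for all $H,H'\in[H_-,H_+]$ with $|H-H'|\ge\delta$.

Let $\overline Q(H;x):=n^{-1}\int_{|\lambda|\ge t}|F_x|^2h_H$. Both $\overline Q(H;x)$ and $|\partial_H\overline Q(H;x)|$ are at most $C_tQ(H_0;x)$. Using $q_n=o_P(1)$, and \eqref{quad} on a finite grid of values of $H$, we obtain
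\[
\sup_{H\in[H_-,H_+]}\big|\overline Q(H;Y)-\sigma_0^2\chi_t(H,H_0)\big|=o_P(1).
\]
As $Q\ge\overline Q$, the infimum of $Q(H;Y)$ over $|H-H_0|\ge\delta$ is at least $\sigma_0^2(1+c)-o_P(1)$. Comparison with \eqref{three} gives $P(|\widehat H_n-H_0|\ge\delta)\to0$.

Now take $\delta\le\eta$ with $C\delta<a$, where $C$ is the constant of Lemma~\ref{Lself}. By that lemma and $|F_Y|^2\le2|F_Z|^2+2|F_m|^2$,
\[
\sup_{H\in[H_-,H_+],\ |H-H_0|\le\delta}|Q^{(3)}(H;Y)|\lesssim W_n+(\log n)^3n^{C\delta}q_n=O_P(1).
\]
Hence $Q^{(2)}(H;Y)=2\sigma_0^2\mathcal{G}(H_0)+o_P(1)$, uniformly for $H$ between $H_0$ and $\widehat H_n$. With probability tending to one, $Q^{(1)}(\widehat H_n;Y)=0$. Taylor's formula at $\widehat H_n$, applied to $Q^{(1)}$ and to $Q$, gives the two expansions.

Finally, $\mathcal{G}$ is continuous and positive, so the expansions and \eqref{three} give $\widetilde\theta_n-\theta_0=O_P(n^{-a'})$. By \eqref{repar}, $\widehat\theta_n-\theta_0=o_P(1)$.\qed

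\subsection{Proof of Lemma~\ref{Lhaar}}
Fix $k$, and put $x_j:=\int_{(j-1)/n}^{j/n}D_k\mu(t)\dd t$ for $1\le j\le n$ and $x_j:=0$ otherwise. We claim that
\begin{equation}\label{block}
|x|_\alpha\lesssim n^{-1/2}d_k\times\begin{cases}(2^k/n)^\alpha&\text{if }2^k\le n,\\(n/2^k)^{1/2}&\text{if }2^k>n.\end{cases}
\end{equation}
The right side is at most $n^{-1/2-s}2^{ks}d_k\,2^{-\rho|k-\log_2n|}$. Since $m(\mu)=\sum_km(D_k\mu)$, the lemma follows from \eqref{block} by the triangle inequality.

For $k=0$ we have $|F_x(\lambda)|\le d_0\min(1,\pi/(n|\lambda|))$, and integration gives \eqref{block}.

Let $k\ge1$. On the two halves of a dyadic interval $I$ of length $2^{1-k}$, the function $D_k\mu$ takes values $c_I$ and $-c_I$, and $d_k^2=2^{1-k}\sum_Ic_I^2$. Its primitive $M(t):=\int_0^tD_k\mu(u)\dd u$ vanishes at the endpoints of $I$ and is bounded on $I$ by $2^{-k}|c_I|$. Each $I$ contains at most $1+n2^{1-k}$ sampling times. Summation by parts gives $F_x(\lambda)=(1-e^{\ii\lambda})\sum_{j=1}^{n-1}M(j/n)e^{\ii j\lambda}$, whence
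\begin{equation}\label{minus}
|x|_{-1}^2\le2\pi\sum_{j=1}^{n-1}M(j/n)^2\lesssim(2^{-k}+n4^{-k})\,d_k^2 .
\end{equation}
If $2^k>n$, then $|x|_\alpha\lesssim|x|_{-1}\lesssim2^{-k/2}d_k$, which is \eqref{block}.

If $2^k\le n$, then \eqref{minus} is the bound \eqref{block} with $\alpha=-1$. By H\"older's inequality, $\alpha\mapsto|x|_\alpha$ is log-convex, so it remains to prove \eqref{block} for $\alpha=1/2-\eta$. For this $\alpha$,
\[
|\lambda|^{2\alpha}\lesssim\sum_{l\ge1}l^{-1-2\alpha}|e^{\ii l\lambda}-1|^2,
\]
as one sees by keeping only the terms with $l\le\pi/|\lambda|$. Parseval's identity, the Cauchy--Schwarz inequality on each sampling interval, and \eqref{shift} now give
\[
|x|_\alpha^2\lesssim\sum_{l\ge1}l^{-1-2\alpha}\sum_{j\in\mathbb{Z}}(x_{j+l}-x_j)^2\lesssim\frac{d_k^2}{n}\sum_{l\ge1}l^{-1-2\alpha}\min\Big(1,\frac{2^kl}{n}\Big)\lesssim\frac{d_k^2}{n}\Big(\frac{2^k}{n}\Big)^{2\alpha}.
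\]
This proves \eqref{block}.\qed

\end{document}
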